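# How Many Spells Must Be Cast? Bounds on the Number of Declare Constraints for Sound Workflow Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A process can be described by a Workflow net or by a set of declarative constraints. Barbaro, Varricchione, Montali and Di Ciccio translate every safe and sound Workflow net into branched Declare, using three templates and one constraint per place. We study how far the number of constraints can be reduced, as a function of the number $n$ of transitions. As in their work, the transitions form the alphabet. We obtain three results for sound nets. (1) With the same templates, safe nets need $\Theta(n^2)$ constraints in the worst case, however many places they have. (2) For free-choice nets, $2n$ such constraints suffice. (3) No finite repertoire of LTL$_f$ templates lowers the exponent for safe nets. More generally, for fixed $k$, some $k$-bounded nets need $n^{k+1-o(1)}$ constraints over every finite repertoire, while $O(n^{k+1})$ suffice over one that depends only on $k$.

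**Keywords:** Process modeling, Petri nets, Linear Temporal Logic on finite traces, Declare, lower bounds

## 1 Introduction

A declarative specification is read and monitored one constraint at a time, so the number of constraints is a basic measure of its cost. Barbaro et al. [1] showed that the runs of any safe and sound Workflow net are captured exactly by three Declare templates, which they call *spells*. Their algorithm casts one spell for each place.

This is linear in the size of the net. The specification, however, speaks only about transitions, and a net can have exponentially more places than transitions [9]. It is natural to ask how many constraints the behavior really needs, and whether better templates would help.

Table 1 gives our answers. The main result is its last column. For safe nets, no finite collection of LTL$_f$ templates improves on the worst case of the three spells by more than a factor $n^{o(1)}$. Counting automaton states cannot show this, since that method gives at most a linear bound. We instead build nets from Ruzsa–Szemerédi graphs, together with random faulty traces of which any single constraint detects very few.

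**Table 1.** Worst-case number of constraints for sound nets with at most $n$ transitions.

| Nets | Upper bound | Lower bound, three spells | Lower bound, any finite repertoire |
|---|---|---|---|
| Free-choice | $2n$ (three spells) | $\Omega(n)$ | $\Omega(n)$ |
| Safe | $n^2$ (three spells) | $\Omega(n^2)$ | $n^{2-o(1)}$ |
| $k$-bounded, $k$ fixed | $O(n^{k+1})$ (with a counter template) | see next column | $n^{k+1-o(1)}$ |

All results are in the setting of [1]: a specification is a conjunction of branched constraints over the transitions, without auxiliary symbols, and it must accept exactly the runs.

Section 2 fixes notation. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 discusses earlier work, and Section 6 lists what remains open.

## 2 Background

### 2.1 LTL$_f$-based declarative specifications

A *trace* is a non-empty finite word over an alphabet $T$. We use LTL$_f$ with next ($\mathbf X$), yesterday ($\mathbf Y$), and non-strict until ($\mathbf U$) and since ($\mathbf S$). The operators $\mathbf F$ and $\mathbf G$ are derived as usual.

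**Definition 1 (Specification).** A *template* is an LTL$_f$ formula whose atoms are called parameters. A *repertoire* is a set of templates. A *constraint* is obtained from a template by replacing each parameter with the disjunction of a non-empty subset of $T$; these subsets may overlap. A *specification* is a finite set of constraints. Its *models* are the traces that satisfy all of them.

This is branched Declare [14], as formalized in [1]. The three spells are:

- $\mathrm{AtMostOne}(U)=\mathbf G(U\to\neg\mathbf X\mathbf F U)$;
- $\mathrm{End}(U)=\mathbf G\mathbf F U$;
- $\mathrm{AltPrec}(U,V)=\mathbf G(V\to\mathbf Y(\neg V\ \mathbf S\ U))$.

**Observation 1.** $\mathrm{AltPrec}(U,V)$ is checked by a monitor with one bit, initially 0. On reading $t$, the monitor fails if $t\in V$ and the bit is 0. Otherwise the bit becomes 1 if $t\in U$, becomes 0 if $t\in V\setminus U$, and is unchanged if $t\notin U\cup V$.

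Indeed, the bit is the current value of $\neg V\ \mathbf S\ U$.

### 2.2 Workflow nets

**Definition 2 (Workflow net [2]).** A *Workflow net* is a Petri net $(P,T,F)$ with unweighted arcs, a unique source place $p_{in}$ and a unique sink place $p_{out}$, such that every node is reachable from $p_{in}$ and can reach $p_{out}$.

We write ${}^\bullet x$ and $x^\bullet$ for the preset and postset of a node, and assume $n=|T|\ge2$. The initial marking is a single token on $p_{in}$, and the final marking is a single token on $p_{out}$. Firing sequences start at the initial marking unless stated otherwise. A *run* is a firing sequence that reaches the final marking. A specification *specifies* the net if its models are exactly the runs.

**Definition 3 (Soundness, boundedness, free choice).** A Workflow net is *sound* if the final marking can be reached from every reachable marking, no other reachable marking marks $p_{out}$, and every transition is enabled at some reachable marking. It is *$k$-bounded* if no place ever holds more than $k$ tokens, and *safe* if it is 1-bounded. It is *free-choice* if any two transitions have equal or disjoint presets.

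Only the initial marking marks $p_{in}$. In a sound net, every transition of $p_{in}^\bullet$ therefore has preset $\{p_{in}\}$.

A constraint is *valid* if every run satisfies it. It *blocks* a word if every trace with that prefix violates it. The constraint $\mathrm{End}({}^\bullet p_{out})$ is always valid.

**Lemma 1.** *Let $K$ be a set of valid constraints for a sound net, containing $\mathrm{End}({}^\bullet p_{out})$. Suppose that, whenever $\sigma$ is a firing sequence after which $t$ is not enabled, some member of $K$ blocks $\sigma t$. Then $K$ specifies the net.*

*Proof.* Every run is a model. Every model is a firing sequence whose last transition marks $p_{out}$, so it is a run by soundness. ∎

A valid constraint *guards* a place $p$ if it blocks $\sigma t$ whenever $t\in p^\bullet$ and the firing sequence $\sigma$ leaves $p$ empty. For example, $\mathrm{AtMostOne}(p_{in}^\bullet)$ guards $p_{in}$. In a safe net, $\mathrm{AltPrec}({}^\bullet p,p^\bullet)$ guards any $p\ne p_{in},p_{out}$, because its bit equals the marking of $p$. The specification of [1] consists of all these guards and the End constraint.

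## 3 Synthesis of small specifications from Workflow nets

### 3.1 Safe and bounded nets

For $k\ge2$ we need a guard that counts. Consider an automaton over the valuations of two parameters $x,y$, with accepting states $0,\dots,k$, initial state 0, and a rejecting sink. It moves to the sink if $y$ holds in state 0. Otherwise it adds 1 if $x$ holds and subtracts 1 if $y$ holds, moving to the sink if the result exceeds $k$.

This automaton is *counter-free*: if a positive power of a word $w$ leads from a state to itself, then so does $w$. For a non-sink state, this holds because the net effect of $w$ must be zero. Languages of counter-free automata are LTL$_f$-definable (see [7]), so the automaton defines a template $\mathrm{Count}_k(x,y)$. In a $k$-bounded net, $\mathrm{Count}_k({}^\bullet p,p^\bullet)$ guards any $p\neq p_{in},p_{out}$. For $k=1$ we keep AltPrec.

To select the places that need guards, introduce a variable $\xi_t$ for each transition and put
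$$m_p(\xi)=M_0(p)+\sum_{t\in{}^\bullet p}\xi_t-\sum_{t\in p^\bullet}\xi_t,\qquad g_p(\xi)=\prod_{h=1}^{k}\bigl(m_p(\xi)-h\bigr),$$
where $M_0$ is the initial marking.

> **Algorithm 1.** Input: a sound $k$-bounded Workflow net.
> 1. For each transition $t$, choose $Q_t\subseteq{}^\bullet t$ such that the polynomials $g_p$ with $p\in Q_t$ form a basis of the rational span of $\{g_p:p\in{}^\bullet t\}$.
> 2. Output $\mathrm{End}({}^\bullet p_{out})$ and the guards of the places in $\bigcup_t Q_t$.

**Theorem 1.** *Algorithm 1 specifies every sound $k$-bounded Workflow net with at most $n\bigl(\binom{n+k}{k}-1\bigr)$ constraints. For $k=1$, it returns at most $n^2$ of the constraints produced in [1].*

*Proof.* Let $\xi$ count the transitions in a firing sequence $\sigma$. After $\sigma$, place $p$ holds $m_p(\xi)\in\{0,\dots,k\}$ tokens, so it is marked exactly when $g_p(\xi)=0$. If all places of $Q_t$ are marked, then by linearity all places of ${}^\bullet t$ are marked. Hence, if $t$ is not enabled, some place of $Q_t$ is empty and its guard blocks $\sigma t$. Lemma 1 gives correctness.

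The polynomials of degree at most $k$ in $n$ variables form a space of dimension $\binom{n+k}{k}$. Since $t$ is enabled at some reachable marking, the $g_p$ with $p\in{}^\bullet t$ have a common zero, so their span excludes the constant 1. Thus $|Q_t|\le\delta:=\binom{n+k}{k}-1$. Moreover, $|Q_t|\le1$ for $t\in p_{in}^\bullet$. The total is at most $(n-1)\delta+2\le n\delta$. ∎

### 3.2 Free-choice nets

Discarding guards cannot give a subquadratic bound, even for free-choice nets. Suppose each of $m$ parallel transitions precedes each of $m$ others, with one place for every pair. Then none of these $m^2$ guards can be dropped. To do better, we use constraints that test whether a place is *empty*.

Fix a sound free-choice net. Its *clusters* are the presets of its transitions and the set $\{p_{out}\}$. They partition the places. A *route* is a path $p_1t_1p_2\cdots t_{r-1}p_r$ with $p_r=p_{out}$ whose places lie in distinct clusters. Routes are the rooted disentangled paths of van der Aalst [3], and the next lemma is due to him. We include a short proof.

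**Lemma 2.** *A reachable marking puts at most one token in total on the places of a route.*

*Proof.* Otherwise, choose a reachable marking and two distinct tokens, on $p_a$ and $p_b$ with $a\le b$, so that $a+b$ is maximal. Soundness gives $b<r$. Follow a firing sequence towards the final marking, and stop just before the first transition that consumes from $p_a$ or $p_b$. By free choice, its preset is ${}^\bullet t_c$ for some $c\in\{a,b\}$. Fire $t_c$ instead. This moves a token from $p_c$ to $p_{c+1}$ and consumes from no other place of the route, contradicting maximality. ∎

A shortest path from any place to $p_{out}$ is a route, since two places in one cluster would allow a shortcut. In particular, the net is safe.

For each cluster $C\ne\{p_{out}\}$, fix a route $\pi_C$ starting in $C$. Its first place can be replaced by any place of $C$. Call a place $s\notin C$ *upstream of $C$* if there is a path from $s$ to $C$ whose places, except the last, avoid all clusters met by $\pi_C$.

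**Lemma 3.** *(i) If $s$ is upstream of $C$, then no reachable marking marks both $s$ and all of $C$. (ii) If a reachable marking $M$ marks some but not all places of $C$, then it marks all places of some cluster $D\neq\{p_{in}\}$ whose places are all upstream of $C$.*

*Proof.* (i) A shortest witnessing path, continued along $\pi_C$, is a route through $s$ and a place of $C$. Apply Lemma 2.

(ii) Let $M$ mark $p\in C$. By soundness this token can eventually be consumed, so some firing sequence from $M$ marks all of $C$. Take a shortest one, $\rho$. The place $p$ stays marked during $\rho$. By Lemma 2, applied to $\pi_C$ started at $p$, the other places of that route stay empty. Hence no transition of $\rho$ has as its preset a cluster met by $\pi_C$.

Some transition of $\rho$ puts a token in $C$. If it is not enabled at $M$, one of its input places is filled by an earlier transition of $\rho$. Repeating this step, we reach a transition $u$ of $\rho$ that is enabled at $M$. The path just traced shows that every place of $D={}^\bullet u$ is upstream of $C$. Finally, $M$ marks two different clusters, so it is not initial and $D\ne\{p_{in}\}$. ∎

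**Theorem 2.** *Every sound free-choice Workflow net is specified by at most $2n$ constraints over the three spells.*

*Proof.* Choose one representative place in each cluster other than $\{p_{in}\}$ and $\{p_{out}\}$. There are at most $n-1$ representatives. For each representative $s$, put
$$W_s=p_{in}^\bullet\cup({}^\bullet s\setminus s^\bullet)\cup\{t: s\text{ is upstream of }{}^\bullet t\},$$
$$U_s=(W_s\cup s^\bullet)\setminus{}^\bullet s,\qquad V_s=W_s\setminus p_{in}^\bullet .$$
By safety and Lemma 3(i), the transitions of $W_s$ are enabled only when $s$ is empty.

We claim that the monitor of $\mathrm{AltPrec}(U_s,V_s)$ never fails on a firing sequence, and that after each step its bit is 1 exactly when $s$ is empty. We check this by induction on the sequence.

- The first transition is outside $V_s$. It lies in $U_s$ exactly when it does not mark $s$.
- A later transition in $W_s$ lies in $V_s$ and finds $s$ empty, so the monitor does not fail. Again it lies in $U_s$ exactly when it does not mark $s$.
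- Any other transition either empties $s$ and lies in $U_s\setminus V_s$, or leaves the marking of $s$ unchanged and lies outside $U_s\cup V_s$.

The claim also shows that $U_s\ne\emptyset$ whenever $V_s\neq\emptyset$.

The specification consists of $\mathrm{End}({}^\bullet p_{out})$, the guard of $p_{in}$, the guard of each representative $s$, and $\mathrm{AltPrec}(U_s,V_s)$ whenever $V_s\ne\emptyset$. These are at most $2n$ valid constraints.

Suppose $t$ is not enabled after the firing sequence $\sigma$. If ${}^\bullet t=\{p_{in}\}$, or the representative of ${}^\bullet t$ is empty, then a guard blocks $\sigma t$. Otherwise Lemma 3(ii) gives a marked representative $s$ upstream of ${}^\bullet t$. Then $t\in V_s$ and the bit is 0, so $\mathrm{AltPrec}(U_s,V_s)$ blocks $\sigma t$. Lemma 1 applies. ∎

**Space and time complexity.** Neither construction explores the reachable markings. For fixed $k$, Algorithm 1 runs in polynomial time by Gaussian elimination. Theorem 2 needs two graph searches per cluster. Every constraint contains $O(n)$ occurrences of transitions.

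## 4 Lower bounds

A linear lower bound is easy. Over a fixed finite repertoire, every constraint has a deterministic automaton with at most $c$ states, for a constant $c$. The free-choice net with $n-2$ parallel transitions between a split and a join needs at least $2^{n-2}$ states. It therefore needs $\Omega(n)$ constraints, so Theorem 2 is optimal up to a constant factor.

This method goes no further. The reachable markings of a net lie in an affine space of dimension at most $n$, so they are determined by at most $n$ places. A safe net thus has at most $2^n$ of them. Stronger bounds must use the fact that each constraint, on its own, accepts every run.

### 4.1 Switch nets

Both constructions below are instances of one scheme. Take a finite non-empty set of 0/1 variables, called *switches*. Take also a finite set of non-constant affine *forms* in these variables, with constant term in $\{0,1\}$ and coefficients in $\{-1,0,1\}$. The forms $x$ and $1-x$ are always included for each switch $x$.

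We identify a set $I$ of switches with its indicator vector, and call it *feasible* if $h(I)\ge0$ for every form $h$. A *walk* starts at $\emptyset$ and passes through feasible sets. Each step adds an absent switch (letter $x^+$) or removes a present one (letter $x^-$).

**Definition 4 (Switch net).** The places are $p_{in}$, $p_{out}$ and the forms. The transitions are as follows.

- $\mathit{start}$ consumes from $p_{in}$ and marks every form with constant term 1.
- $\mathit{end}$ consumes from these same forms and marks $p_{out}$.
- $x^+$ consumes from the forms in which $x$ has coefficient $-1$, and produces into those in which it has coefficient $1$. The transition $x^-$ does the opposite.

**Lemma 4.** *The runs of a switch net are the words $\mathit{start}\ w\ \mathit{end}$, where $w$ is a walk that returns to $\emptyset$. If every switch occurs in some walk, and every form is at most $k$ on feasible sets, then the net is a sound $k$-bounded Workflow net.*

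*Proof.* The nodes $p_{in},\mathit{start},1-x,x^+,x,x^-,1-x,\mathit{end},p_{out}$ follow one another along arcs. Every other form lies between some $x^+$ and $x^-$. So the net is a Workflow net.

By induction, after $\mathit{start}$ and a walk to $I$, each form $h$ holds $h(I)$ tokens. Thus $x^\pm$ is enabled exactly when it extends the walk. The transition $\mathit{end}$ is enabled exactly when $I=\emptyset$, and firing it gives the final marking. Soundness follows because walks can be reversed. ∎

### 4.2 The three spells

**Theorem 3.** *For every $m\ge1$, there is a safe and sound Workflow net with $8m+2$ transitions for which every specification over the three spells has at least $m^2/2$ constraints.*

*Proof.* Take switches $a_1,\dots,a_m$, $b_1,\dots,b_m$ and $c_1,\dots,c_{2m}$. For $1\le i,j\le m$, take the forms $h_{ij}=a_i+b_j-c_{i+j}$ and $1-h_{ij}$.

Every set of $a$'s is feasible, and so is the set of all $a$'s together with any $c$'s. The same holds with $b$ in place of $a$. Consequently:

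$(\ast)$ For each $c=c_l$ and each switch $x\ne c$, some run has the factor $x^+c^+c^-x^-$.

By Lemma 4, the net is safe and sound.

The set of the first $\alpha$ $a$'s, the first $\beta$ $b$'s and the first $\gamma$ $c$'s is feasible whenever $\gamma\in\{\alpha+\beta,\alpha+\beta+1\}$. So, for given $i,j$, some walk $u$ reaches the set with $(\alpha,\beta,\gamma)=(i-1,j-1,i+j-1)$ using only additions. Let $v$ undo $u$ in reverse order, and put $c=c_{i+j}$. The trace
$$w_{ij}=\mathit{start}\ u\ c^+c^-\ v\ \mathit{end}$$
is not a run, since $h_{ij}$ would become $-1$. In contrast, $\mathit{start}\ u\,v\ \mathit{end}$ is a run, and so is
$$\mathit{start}\ u\ x^+c^+c^-x^-\ v\ \mathit{end}\qquad\text{for }x\in\{a_i,b_j\}.\tag{1}$$

The trace $w_{ij}$ is a subsequence of (1) with the same last letter. It therefore satisfies every valid AtMostOne or End constraint. It remains to show that a valid $\mathrm{AltPrec}(U,V)$ is violated by at most two of the $m^2$ traces $w_{ij}$.

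Call letters outside $U\cup V$ *idle*. By Observation 1, a trace violates the constraint exactly when, after idle letters are deleted, it starts with a letter of $V$, or has a letter of $V\setminus U$ directly followed by a letter of $V$.

Suppose $w_{ij}$ has such a violation. It involves $c^+$ or $c^-$, because $\mathit{start}\ u\,v\ \mathit{end}$ is a run. By $(\ast)$, it does not pair these two letters with each other, with a letter of $u$, or with a letter of $v$. Two cases remain.

- All letters of $u$ are idle, and the violation lies within $\mathit{start}\ u\,c^+c^-$. Then neither $a_i^+$ nor $b_j^+$ is idle, since otherwise a run (1) would have the same violation. So $i$ and $j$ are the least indices for which $a_i^+$ and $b_j^+$ are not idle.
- All letters of $v$ are idle, and the violation pairs $c^+$ or $c^-$ with $\mathit{end}$. In the same way, $i$ and $j$ are the least indices for which $a_i^-$ and $b_j^-$ are not idle.

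In each case the constraint determines $(i,j)$. ∎

### 4.3 Arbitrary templates

We use only the following property of LTL$_f$ constraints.

**Definition 5 (Simple constraint).** A constraint is *$d$-simple* if $T$ can be colored with at most $d$ colors so that:

- **(S1)** satisfaction depends only on the sequence of colors;
- **(S2)** satisfaction is unchanged when a block of at least $d$ consecutive letters of one color is extended by another letter of that color.

The *depth* of a template is its nesting depth of $\mathbf X$ and $\mathbf Y$. The next lemma is a version of the familiar stuttering principle (cf. [11]).

**Lemma 5.** *A constraint from a template with $r$ parameters and depth $q$ is $d$-simple for every $d\ge\max(2^r,2q+1)$.*

*Proof.* Color each transition by the set of parameters that contain it. This gives (S1).

Call position $p$ of a color sequence $w$ *$q$-deep* if positions $p-q,\dots,p+q$ exist and have one color. A block of length at least $2q+1$ contains such a position. Let $w'$ be obtained by doubling it, and let each position of $w'$ correspond to the position of $w$ that it copies. We show by structural induction that formulas of depth at most $q$ have equal values at corresponding positions. This gives (S2).

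The cases of atoms, Boolean connectives, $\mathbf U$ and $\mathbf S$ follow directly from the semantics. For $\mathbf X\psi$, both $p$ and $p+1$ are $(q-1)$-deep, and doubling either gives $w'$. Position $p+1$ of $w'$ corresponds to $p$ in the first case and to $p+1$ in the second. By induction, $\psi$ therefore has the same value at positions $p$ and $p+1$ of $w$. This settles position $p$ of $w'$, and the other positions are immediate. The case of $\mathbf Y$ is symmetric. ∎

A matching in a graph is *induced* if no other edge joins two of its vertices. We need the construction of Ruzsa and Szemerédi [15], thinned at random.

**Lemma 6.** *For every $m\ge2$, there is a bipartite graph $(A,B,E)$ with $|A|=2m$, $|B|=3m$ and $|E|\ge m^2/2^{O(\sqrt{\log m})}$ such that:*

1. *$E$ is a disjoint union of induced matchings $E_1,\dots,E_m$;*
2. *the graph contains no $K_{\ell,\ell}$, where $\ell=\lceil3\log_2(3m)\rceil$.*

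*Proof.* By Behrend's theorem [5], some $\Delta\subseteq\{1,\dots,m\}$ of size $m/2^{O(\sqrt{\log m})}$ contains no three distinct numbers in arithmetic progression. Let $A$ and $B$ be disjoint copies of $\{1,\dots,2m\}$ and $\{1,\dots,3m\}$. Put $E_j=\{(j+s,j+2s):s\in\Delta\}$.

An edge determines $s$ and $j$, so these matchings are disjoint. If $(j+s,j+2s')$ is an edge with $s,s'\in\Delta$, then $2s'-s\in\Delta$, which forces $s=s'$. So they are induced.

Now keep each edge independently with probability $1/2$. The matchings remain induced. With probability at least $1/2$, at least half of the edges survive. A $K_{\ell,\ell}$ survives with probability at most $(3m)^{2\ell}2^{-\ell^2}<1/2$. Some outcome therefore has all the required properties. ∎

**The net.** Fix $k\ge1$. Add to this graph sets $Z_1,\dots,Z_{k-1}$ of $m$ isolated vertices each; for $k=1$ there are none. Call $A,B,Z_1,\dots,Z_{k-1}$ the *parts*. A *fault* is a tuple $(a,b,z_1,\dots,z_{k-1})$ with $(a,b)\in E$ and $z_i\in Z_i$.

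The switches of the net $N_{k,m}$ are the vertices and $m$ *tests* $t_1,\dots,t_m$. Besides the mandatory forms, it has:

- $1-a-b$, for each edge $(a,b)$;
- $a+b+z_1+\dots+z_{k-1}-t_j$, for each fault with $(a,b)\in E_j$.

Thus adjacent vertices exclude each other. Test $t_j$ requires that every edge of $E_j$ has an endpoint switched on, or that some $Z_i$ is entirely on.

All forms are at most $k$ on feasible sets. Every vertex can be switched on alone, and every test can be switched on after all of $A$. By Lemma 4, $N_{k,m}$ is sound and $k$-bounded. It has $(2k+10)m+2$ transitions.

**Theorem 4.** *For every $d\ge1$, each specification of $N_{k,m}$ by $d$-simple constraints has at least*
$$\frac{|E|\,m^{k-1}}{(3d^6\ell)^{k+1}}$$
*constraints.*

The idea is to fire a test when one vertex is missing. Around the test, we switch many vertices on and off, so that most constraints cannot tell whether the missing vertex was left on.

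*Proof.* We proceed in four steps.

**Step 1: faulty traces.** For a sequence $F=(x_1,\dots,x_d)$ of distinct vertices from one part, the *excursion* on $F$ is the word
$$F^+F^-=x_1^+\cdots x_d^+\,x_1^-\cdots x_d^-.$$
Let $\prec$ be a linear order on the vertices. Let $\rho$ be the concatenation of all excursions, sorted increasingly by their $\prec$-largest vertex, with ties broken by a fixed rule. Let $\lambda$ list the same excursions in the opposite order.

Consider a fault $f=(a,b,z_1,\dots,z_{k-1})$ with $(a,b)\in E_j$. Let $I$ consist of the $A$-endpoints of the other edges of $E_j$, together with all vertices of the sets $Z_i\setminus\{z_i\}$. List $I$ in a fixed order and put
$$w(f,\prec)=\mathit{start}\ \lambda\ I^+\,t_j^+\,t_j^-\,I^-\ \rho\ \mathit{end}.$$
This is not a run, because the form belonging to $f$ has value $-1$ at $I\cup\{t_j\}$.

However, $I\cup\{v,t_j\}$ is feasible for every vertex $v$ of $f$, and so is every subset of $I\cup\{v\}$. For $v=b$, this uses that $E_j$ is induced.

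**Step 2: hiding a vertex.** Fix a valid $d$-simple constraint $\kappa$ and its coloring. Put two vertices $x,y$ of one part in the same *class* if $x^+,y^+$ have the same color and $x^-,y^-$ have the same color. Each part has at most $d^2$ classes. A class is *large* if it has at least $L=d\ell$ vertices, and *small* otherwise. Note that $L\ge d+1$.

For $v\in A$, let $R(v)$ be the union of the small classes of $B$. For $v\in B$, let it be the union of the small classes of $A$. For $v\in Z_i$, let it be empty. In all cases $|R(v)|\le d^2L$. We call a vertex $v$:

- *exposed* if its class is small, or if some large class contains fewer than $d$ non-neighbors of $v$;
- *hidden* under $\prec$ if it is not exposed, and at least $d$ other vertices of its class precede every vertex of $R(v)$.

We claim that *if some vertex $v$ of $f$ is hidden, then $w(f,\prec)$ satisfies $\kappa$.*

Let $F$ list $d$ other vertices of the class of $v$ that precede all of $R(v)$. The excursion on $F$ appears once in the list $\lambda$ and once in the list $\rho$. Insert $v^+$ directly before the first appearance, and $v^-$ directly after the second. By (S2), this does not affect satisfaction of $\kappa$.

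Now consider an excursion on a sequence $F'$ that lies between these two appearances. By the sorting, no vertex of $F'$ comes after the largest vertex of $F$. Hence $F'$ avoids $R(v)$. We modify $F'$ in two cases.

- If $F'$ contains $v$, replace $v$ by a vertex of its class outside $F'$. One exists because the class has at least $d+1$ vertices.
- If $F'$ contains a neighbor of $v$, then it lies on the opposite side of the bipartite graph. Since it avoids $R(v)$, all its vertices belong to large classes. Replace them by distinct non-neighbors of $v$ from the same respective classes. These exist because $v$ is not exposed.

By (S1), these replacements do not affect satisfaction either.

The resulting trace is a run. Before the inserted $v^+$ and after the inserted $v^-$, it performs excursions from $\emptyset$. Between them, $v$ is on, and every excursion avoids $v$ and its neighbors. The central part visits only subsets of $I\cup\{v\}$ and the set $I\cup\{v,t_j\}$, which are feasible by Step 1. Since $\kappa$ is valid, the claim follows.

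**Step 3: few vertices are not hidden.** Choose $\prec$ uniformly at random, and let $\varepsilon(v)$ be the probability that $v$ is not hidden. We bound the sum of $\varepsilon(v)$ over one part.

At most $d^2L$ vertices of the part lie in small classes. Any other exposed vertex lies in $A$ or $B$ and has fewer than $d$ non-neighbors in some large class $Y$ on the opposite side. Choose $d$ disjoint $\ell$-subsets of $Y$. Such a vertex is adjacent to the whole of one of these subsets. Each subset has fewer than $\ell$ common neighbors, by Lemma 6. So $Y$ accounts for at most $d\ell=L$ exposed vertices, and the part has at most $2d^2L$ exposed vertices in total.

Now let $v$ be unexposed, with class $X$. If $v$ is not hidden, then some $x\in R(v)$ is among the first $d$ elements of $(X\setminus\{v\})\cup\{x\}$. For a fixed $x$, this has probability $d/|X|$. Hence $\varepsilon(v)\le d^3L/|X|$, and the unexposed vertices of one class contribute at most $d^3L$. Altogether, each part satisfies
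$$\sum_v\varepsilon(v)\le2d^2L+d^5L\le3d^6\ell.\tag{2}$$

**Step 4: counting.** For the vertices of one fault, the events of being hidden are independent. To see this, note that the event is deterministic for an exposed vertex and for a vertex of some $Z_i$. For unexposed $a\in A$ and $b\in B$, with classes $X$ and $Y$, the two events depend only on the orders induced on $X\cup R(a)$ and on $Y\cup R(b)$. These sets are disjoint because $X$ and $Y$ are large, so the induced orders are independent.

By Step 2, $w(f,\prec)$ therefore violates $\kappa$ with probability at most $\prod_{v\in f}\varepsilon(v)$. A fault takes one vertex from each of the $k+1$ parts. By (2), the expected number of faults $f$ for which $w(f,\prec)$ violates $\kappa$ is at most $(3d^6\ell)^{k+1}$.

The traces $w(f,\prec)$ do not depend on $\kappa$. For every $\prec$, the trace of each of the $|E|\,m^{k-1}$ faults must violate some constraint of the specification. Taking expectations proves the theorem. ∎

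Combining Theorem 4 with Lemmas 5 and 6, and taking $m$ as large as $n$ allows, gives our main result.

**Corollary 1.** *Fix $k\ge1$. For all large $n$, there is a sound $k$-bounded Workflow net with at most $n$ transitions such that:*

1. *over any fixed finite repertoire, every specification of it has at least $n^{k+1}/2^{O(\sqrt{\log n})}$ constraints;*
2. *even if templates may depend on $n$ and have any length, $n^{k+1-o(1)}$ constraints are needed, provided the templates have $o(\log n)$ parameters and depth $n^{o(1)}$.*

By Theorem 1, the exponent $k+1$ is optimal. The condition on parameters cannot be relaxed to $O(\log n)$. Indeed, $\lceil\log_2n\rceil$ parameters can encode each transition in binary, and the whole specification can then be written as a single constraint.

## 5 Related work

The closest work is that of Barbaro et al. [1]. The three templates and the guards for safe places are theirs, and Lemma 1 isolates their correctness argument. They give no lower bound. Di Ciccio et al. [6] remove redundant constraints from a given Declare specification. Our lower bounds also cover specifications built from entirely different constraints.

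Khomenko, Koutny and Yakovlev [9] use edge clique covers to avoid exponentially many places in nets built by sequence, choice and parallel composition, and obtain quadratically many. They study further reductions of safe nets in [10]. Theorem 1 needs no such structure. Its method, keeping a basis of low-degree polynomials, goes back to Lovász [13] and was developed for constraint sparsification by Jansen and Pieterse [8]. The definability of a bounded counter in LTL$_f$ is classical. Theorem 2 builds on van der Aalst's path lemma [3].

Kupferman and Mosheiff [12] study when a regular language is an intersection of languages of smaller automata, and Almagor et al. [4] study the analogous question for counter nets. In our setting a decomposition exists, and the question is how many factors it needs. The graphs in Lemma 6 come from [5, 15]. We know of no earlier superlinear lower bound, in the number of transitions, on the number of constraints needed to specify a safe and sound Workflow net.

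## 6 Conclusion and future work

For safe and sound Workflow nets, the encoding of [1] can be pruned to $n^2$ constraints. In the worst case, this is optimal up to a constant factor for the three spells, and up to a factor $2^{O(\sqrt{\log n})}$ for every finite LTL$_f$ repertoire. Free choice lowers the exponent to one. Each additional token allowed per place raises it by one.

Two questions remain open. First, we do not know whether some finite repertoire achieves $o(n^2)$ constraints for all safe and sound nets. Second, Theorem 4 relies on (S2), which can fail for templates that count modulo an integer. Our argument therefore does not settle whether repertoires in LDL$_f$ admit a smaller exponent.
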